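\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\hX}{\hat{X}}

\title{Universal Denoising without Channel Knowledge:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Manton, and Zhu recently showed that a mixture denoiser for i.i.d.\ signals approaches the Bayes envelope over any countable family of sources and channels in which the law of the noisy signal determines the joint law. We give a short, self-contained proof of their theorem in full generality. For both bounded loss and self-information loss, the regret is controlled by $\min\{Z,\sqrt{Z}\}$, where $Z$ denotes the posterior odds against the true distribution. This function is subadditive, so the wrong distributions can be treated one at a time. The result is one explicit bound, valid for every alphabet, prior, and sequence length, from which all cases of the theorem can be read off. For finite families, it also improves the rate from $\exp(-c\sqrt{T})$ to $\exp(-cT)$ in the sequence length $T$ and removes the restriction to finite alphabets.
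\end{abstract}

\section{Introduction}
A denoiser estimates a signal $X$ from a noisy observation $\tX$. The best possible performance, the Bayes envelope, is attained by a rule that depends on the joint distribution of $X$ and $\tX$, and a universal denoiser has to approach it without knowing this distribution. The Discrete Universal Denoiser~\cite{dude} does so for an unknown source and a known channel. For i.i.d.\ signals, Frey, Manton, and Zhu~\cite{fmz} allow both to be unknown. Their denoiser places a prior $w$ on a family $(P_{X,\tX|\theta})_{\theta\in\Theta}$ and acts optimally for the resulting mixture, as in universal prediction~\cite{mf}.

Their main result~\cite[Theorem~2]{fmz} is that this strategy is universal if $\Theta$ is countable and a consistency condition holds. We reprove it by answering the following question: \emph{how much can the denoiser lose on an observation for which the posterior odds against the true distribution are $Z$?} The answer is at most a constant times $\min\{Z,\sqrt Z\}$, and the expectation of this quantity can be bounded directly.

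\subsection{Prior Work}
\paragraph{The original proof}
The only earlier proof of the theorem known to us is the one in~\cite{fmz}. It bounds the regret in terms of a difference of Kullback-Leibler divergences, using variational distance, Pinsker's inequality, and the chain rule. For finite alphabets, this difference is estimated with typical sets and Hoeffding's inequality. General alphabets are then reached through a sequence of quantizers whose sizes and smallest cell probabilities are tuned to the sequence length. We keep only its starting point, which is standard in universal prediction~\cite{mf}: a mixture dominates each of its weighted components.

\paragraph{Finite parameter sets}
R\'enyi~\cite{renyi64,renyi67} proved that the missing information about a parameter with finitely many values decays exponentially. The idea of bounding a logarithm by a square root, so that Hellinger affinities appear and factorize over the sample, is taken from his work. Related estimates of Bayes risk and equivocation are due to Vajda~\cite{vajda} and to Hellman and Raviv~\cite{hr}. Optimal regret exponents for Bayesian decision problems are studied by Park and Lee~\cite{pl}.

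\paragraph{General mixtures}
Haussler and Opper~\cite{ho} bound the mutual information between parameter and sample in terms of pairwise Hellinger distances; see also~\cite{kt}. Walker~\cite{walker} applies the square-root method to posterior consistency, under a condition which for countable families reads $\sum_\theta\sqrt{w(\theta)}<\infty$. Doob's martingale argument~\cite{doob} gives posterior consistency without this condition, but also without a rate.

These classical results could be used to shorten~\cite{fmz}. One would keep the reduction to divergences, use R\'enyi's estimate for finite $\Theta$, and combine posterior consistency with uniform integrability for infinite $\Theta$. The proof given here needs neither the reduction nor a consistency theorem, and it has no separate argument for infinite $\Theta$. Beyond elementary inequalities, it uses only densities, Tonelli's theorem, and dominated convergence for series.

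\subsection{Contributions and Outline}
This paper contains the following:
\begin{itemize}
\item A one-shot regret bound for countable mixtures. Both losses are handled by the same comparison of conditional expectations. Using $\min\{z,\sqrt z\}$ in place of R\'enyi's $\sqrt z$ makes the bound finite for every prior.
\item A proof of all parts of~\cite[Theorem~2]{fmz} by substituting product measures into this bound.
\item As by-products, exponential rates for finite families on arbitrary alphabets and for the Poisson example of~\cite{fmz}.
\end{itemize}
Section~\ref{sec:oneshot} states the one-shot bound and Section~\ref{sec:iid} the main theorem. Section~\ref{sec:poisson} treats the Poisson example. The complete proofs are in Appendices~\ref{app:oneshot} and~\ref{app:iid}, and they rely on none of the works cited above. We do not revisit the separate result of~\cite{fmz} on smooth uncountable families.

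\subsection{Notation}
Logarithms are natural. Subscripts indicate marginal and conditional distributions, and $\mu^T$ is the $T$-fold product of $\mu$. If probability measures $\mu,\nu$ have densities $f,g$ with respect to a $\sigma$-finite measure $\lambda$, their \emph{Hellinger affinity} is $\rho(\mu,\nu):=\int\sqrt{fg}\,d\lambda$, which does not depend on $\lambda$. We have
\begin{equation}\label{eq:affinity}
\rho(\mu,\nu)<1\ \text{ if }\mu\neq\nu,
\qquad\qquad
\rho(\mu^T,\nu^T)=\rho(\mu,\nu)^T .
\end{equation}
The first fact holds because $2-2\rho(\mu,\nu)=\int(\sqrt f-\sqrt g)^2d\lambda$, and the second by Tonelli's theorem.

\section{One-Shot Denoising}\label{sec:oneshot}
We begin with a single observation, which will later be a whole sequence. The setting is that of~\cite{fmz}.

\begin{problem}\label{prob:oneshot}
\emph{(One-shot denoising).}
A pair $(X,\tX)$ has distribution $P$ on a product $\mathbb X\times\tilde{\mathbb X}$ of measurable spaces. From $\tX$ alone, the denoiser selects an element $\hX$ of a measurable space $\hat{\mathbb X}$ and pays $L(\hX,X)$, where $L$ is a measurable loss function.
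\end{problem}

\begin{definition}
\emph{(Loss functions).}
The loss is \emph{bounded} by $L_{\max}<\infty$ if $0\le L\le L_{\max}$. For countable $\mathbb X$, the \emph{self-information loss} of a p.m.f.\ $\hat x$ on $\mathbb X$ is $L(\hat x,x)=-\log\hat x(x)$.
\end{definition}

Let $Q$ be a second distribution for $(X,\tX)$. The optimal estimate and the estimate induced by $Q$ are
\begin{equation}\label{eq:estimates}
X^*\in\operatorname*{arg\,min}_{\hat x}\E_P[L(\hat x,X)\mid\tX],
\qquad
\hX\in\operatorname*{arg\,min}_{\hat x}\E_Q[L(\hat x,X)\mid\tX],
\end{equation}
and the \emph{expected regret} is
\[
R:=\E_P\big[L(\hX,X)-L(X^*,X)\big].
\]

\begin{remark}\label{rem:conventions}
\emph{(Conventions).}
As in~\cite{fmz}, we assume that the conditional distributions $P_{X|\tX}$ and $Q_{X|\tX}$ exist and that $X^*$ and $\hX$ are measurable functions of $\tX$ satisfying~\eqref{eq:estimates} almost surely. For bounded loss, ties may be broken arbitrarily. For self-information loss the estimates are, again as in~\cite{fmz}, $X^*=P_{X|\tX}(\cdot|\tX)$ and $\hX=Q_{X|\tX}(\cdot|\tX)$. In both cases $R\ge0$, by~\eqref{eq:estimates} and by Jensen's inequality, respectively.
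\end{remark}

The following bound is proved in Appendix~\ref{app:oneshot}.

\begin{theorem}\label{thm:oneshot}
\emph{(One-shot denoising with a countable mixture).}
In Problem~\ref{prob:oneshot}, let
\[
Q=w_*P+\sum_{\theta\in I}w_\theta P_\theta
\]
be a countable mixture of probability distributions with positive weights. Write $P_{\tX|\theta}$ for the law of $\tX$ under $P_\theta$, and put
\[
c_\theta:=\frac{w_\theta}{w_*},
\qquad
B:=\sum_{\theta\in I}\min\Big\{c_\theta,\ \sqrt{c_\theta}\,\rho\big(P_{\tX},P_{\tX|\theta}\big)\Big\}.
\]
Then $R\le L_{\max}B$ for a loss bounded by $L_{\max}$, and $R\le B$ for the self-information loss.
\end{theorem}

Thus a wrong distribution contributes little if it has small weight or if the noisy signal distinguishes it well from $P$.

\section{Denoising of i.i.d.\ Sequences}\label{sec:iid}
We now apply Theorem~\ref{thm:oneshot} to sequences, for which each affinity decays geometrically.

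\begin{problem}\label{prob:iid}
\emph{(i.i.d.\ denoising).}
Let $P_{X,\tX}$ be a distribution on a product $\mathcal X\times\tilde{\mathcal X}$ of measurable spaces. The problem at sequence length $T$ is Problem~\ref{prob:oneshot} for the pair $(X^T,\tX^T)$ with distribution $P=P_{X,\tX}^T$. Its \emph{per-component regret} is $\bar R:=R/T$.
\end{problem}

By \emph{bounded loss} we now mean that $L$ is bounded by $T\ell_{\max}$. This includes every additive loss $\sum_{t=1}^T\ell(\hat x_t,x_t)$ with $0\le\ell\le\ell_{\max}$. Under self-information loss, the estimate is a p.m.f.\ on $\mathcal X^T$. Given a countable family $(P_{X,\tX|\theta})_{\theta\in\Theta}$ and a p.m.f.\ $w$ on $\Theta$, the denoiser of~\cite{fmz} is the one induced by
\begin{equation}\label{eq:mixture}
Q:=\sum_{\theta\in\Theta}w(\theta)P_{X,\tX|\theta}^T .
\end{equation}

\begin{theorem}\label{thm:iid}
\emph{(i.i.d.\ denoising with countable parameter space).}
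Let $\Theta$ be countable, and suppose that the consistency condition
\begin{equation}\label{eq:consistency}
P_{\tX|\theta_1}=P_{\tX|\theta_2}\ \Longrightarrow\ P_{X,\tX|\theta_1}=P_{X,\tX|\theta_2}
\end{equation}
holds for all $\theta_1,\theta_2\in\Theta$. Let $P_{X,\tX}=P_{X,\tX|\theta_0}$ with $w(\theta_0)>0$. Then, for arbitrary $\tilde{\mathcal X}$, the denoiser induced by~\eqref{eq:mixture} has the following properties.
\begin{enumerate}
\item\label{item:finite} If $\Theta$ is finite, there is $\gamma>0$ such that for all sufficiently large $T$,
\begin{align*}
\bar R&\le\ell_{\max}e^{-\gamma T}\le\ell_{\max}e^{-\sqrt T/2}&&\text{for bounded loss,}\\
R&\le e^{-\gamma T}\le e^{-\sqrt T}&&\text{for self-information loss.}
\end{align*}
\item\label{item:countable} If $\Theta$ is finite or countably infinite, then as $T\to\infty$, we have $\bar R\to0$ for bounded loss and $R\to0$ for self-information loss.
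\end{enumerate}
\end{theorem}

This contains~\cite[Theorem~2]{fmz}, where Item~\ref{item:finite} is stated for finite $\tilde{\mathcal X}$ and with the rightmost bounds only. The proof is in Appendix~\ref{app:iid}.

\begin{remark}
\emph{(Role of the minimum).}
The second entry of the minimum in $B$ makes each term vanish as $T\to\infty$, and the first lets us take this limit under the sum. The square-root bound alone would not prove Item~\ref{item:countable}. For example, if $\tilde{\mathcal X}=\{0,1\}$ and $P_{\tX}$ is uniform, every single-letter affinity is at least $1/\sqrt2$. With infinitely many alternatives of weights proportional to $1/n^2$, the sum of the second entries is then infinite for every $T$.
\end{remark}

\section{Example: Denoising of Poisson Signals}\label{sec:poisson}
Theorem~\ref{thm:oneshot} also gives rates for infinite families. In the example simulated in~\cite[Section~V]{fmz}, the parameter $\theta=(n_X,n_Z)$ is a pair of positive integers and $w(\theta)=2^{-n_X-n_Z}$. The noisy signal is Poisson with mean $m_\theta=n_X\lambda_X+n_Z\lambda_Z$, where $\lambda_X,\lambda_Z>0$ have an irrational ratio. These means are distinct, and every bounded interval contains only finitely many of them. Hence
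\[
\gamma:=\min_{\theta\ne\theta_0}\tfrac12\big(\sqrt{m_\theta}-\sqrt{m_{\theta_0}}\big)^2>0 .
\]
Poisson distributions with means $m$ and $m'$ have affinity $\exp(-\frac12(\sqrt m-\sqrt{m'})^2)$, and $\sum_\theta\sqrt{w(\theta)}=(1+\sqrt2)^2<6$. By Theorem~\ref{thm:oneshot} and~\eqref{eq:affinity}, for every $T$,
\[
R\le\frac{6\,e^{-\gamma T}}{\sqrt{w(\theta_0)}}
\]
under self-information loss. Under bounded loss, $\bar R$ is at most $\ell_{\max}$ times the same quantity.

\appendix
\subsection{Proof of Theorem~\ref{thm:oneshot}}\label{app:oneshot}
Let $p$ and $p_\theta$ be the densities of $P_{\tX}$ and $P_{\tX|\theta}$ with respect to $Q_{\tX}$, so that $w_*p+\sum_\theta w_\theta p_\theta=1$ almost everywhere. Since $P\ll Q$ and $p(\tX)>0$ holds $P$-almost surely, the posterior odds
\[
Z_\theta:=c_\theta\frac{p_\theta(\tX)}{p(\tX)},
\qquad
Z:=\sum_{\theta\in I}Z_\theta=\frac1{w_*p(\tX)}-1
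\]
are $P$-almost surely well defined and finite. Put $\phi(z):=\min\{z,\sqrt z\}$.

\emph{Comparison of conditional expectations.}
Let $h\ge0$ be a bounded measurable function of $(X,\tX)$. As $Q\ge w_*P$, every measurable $A\subseteq\tilde{\mathbb X}$ satisfies
\[
\int_A\E_Q[h\mid\tX]\,dQ_{\tX}
=\E_Q\big[h\mathbf 1_{\tX\in A}\big]
\ge w_*\E_P\big[h\mathbf 1_{\tX\in A}\big]
=\int_A w_*p\;\E_P[h\mid\tX]\,dQ_{\tX}.
\]
Comparing the integrands gives
\begin{equation}\label{eq:compare}
\E_P[h\mid\tX]\le(1+Z)\,\E_Q[h\mid\tX]\qquad P\text{-almost surely.}
\end{equation}

\emph{Bounded loss.}
Let $r:=\E_P[L(\hX,X)-L(X^*,X)\mid\tX]$ and take $h:=L_{\max}+L(\hX,X)-L(X^*,X)\ge0$. Since $\hX$ is optimal under $Q$, we have $\E_Q[h\mid\tX]\le L_{\max}$. So~\eqref{eq:compare} gives $L_{\max}+r\le(1+Z)L_{\max}$, that is, $r\le L_{\max}Z$. As also $r\le L_{\max}$,
\[
R=\E_P\,r\le L_{\max}\,\E_P\min\{Z,1\}\le L_{\max}\,\E_P\,\phi(Z).
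\]

\emph{Self-information loss.}
Take $h:=\mathbf 1_{X=x}$ in~\eqref{eq:compare} for each of the countably many $x\in\mathbb X$. This gives
\[
R=\E_P\log\frac{P_{X|\tX}(X|\tX)}{Q_{X|\tX}(X|\tX)}\le\E_P\log(1+Z)\le\E_P\,\phi(Z).
\]
The last step uses $\log(1+z)\le z$ and $\log(1+z)\le\sqrt z$. The latter holds because $u\mapsto\log(1+u^2)$ vanishes at $0$ and has derivative $2u/(1+u^2)\le1$.

\emph{Summation.}
It remains to show that $\E_P\,\phi(Z)\le B$. Since $Z\ge Z_\theta$,
\[
\phi(Z)=\sum_{\theta\in I}\frac{Z_\theta}{\max\{1,\sqrt Z\}}
\le\sum_{\theta\in I}\frac{Z_\theta}{\max\{1,\sqrt{Z_\theta}\}}
=\sum_{\theta\in I}\min\big\{Z_\theta,\sqrt{Z_\theta}\big\}.
\]
The expectation of the term with index $\theta$ is at most each of
\[
\E_PZ_\theta=c_\theta\int_{\{p>0\}}p_\theta\,dQ_{\tX}\le c_\theta
\qquad\text{and}\qquad
\E_P\sqrt{Z_\theta}=\sqrt{c_\theta}\int\sqrt{p\,p_\theta}\,dQ_{\tX}
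=\sqrt{c_\theta}\,\rho\big(P_{\tX},P_{\tX|\theta}\big).
\]
Summing over $\theta$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}
Let $I:=\{\theta: w(\theta)>0,\ P_{\tX|\theta}\ne P_{\tX|\theta_0}\}$ and $w_*:=\sum_{\theta\notin I}w(\theta)\ge w(\theta_0)>0$. By~\eqref{eq:consistency}, the mixture~\eqref{eq:mixture} equals
\[
Q=w_*P_{X,\tX}^T+\sum_{\theta\in I}w(\theta)P_{X,\tX|\theta}^T .
\]
For $\theta\in I$, put $c_\theta:=w(\theta)/w_*$ and $\rho_\theta:=\rho(P_{\tX|\theta_0},P_{\tX|\theta})<1$. Neither depends on $T$. Theorem~\ref{thm:oneshot} and~\eqref{eq:affinity} give $0\le\bar R\le\ell_{\max}B_T$ for bounded loss and $0\le R\le B_T$ for self-information loss, where
\[
B_T:=\sum_{\theta\in I}\min\big\{c_\theta,\ \sqrt{c_\theta}\,\rho_\theta^T\big\}.
\]
Each term tends to zero geometrically. If $\Theta$ is finite, it follows that $B_T\le e^{-\gamma T}$ for some $\gamma>0$ and all large $T$. Since $\gamma T\ge\sqrt T$ for large $T$, this proves Item~\ref{item:finite}. In general, the terms are bounded by $c_\theta$, and $\sum_\theta c_\theta\le1/w_*<\infty$. Dominated convergence therefore gives $B_T\to0$, which proves Item~\ref{item:countable}.\hfill$\square$

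\begin{thebibliography}{99}
\bibitem{doob} J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem{fmz} M.~Frey, J.~H. Manton, and J.~Zhu. Universal denoising without channel knowledge. arXiv:2607.28948, 2026.

\bibitem{ho} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25(6):2451--2492, 1997.

\bibitem{hr} M.~E. Hellman and J.~Raviv. Probability of error, equivocation, and the Chernoff bound. \emph{IEEE Transactions on Information Theory}, 16(4):368--372, 1970.

\bibitem{kt} A.~Kolchinsky and B.~D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy}, 19(7):361, 2017. Corrected version: arXiv:1706.02419.

\bibitem{mf} N.~Merhav and M.~Feder. Universal prediction. \emph{IEEE Transactions on Information Theory}, 44(6):2124--2147, 1998.

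\bibitem{pl} H.-Y. Park and S.-H. Lee. Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895, 2026.

\bibitem{renyi64} A.~R\'enyi. On the amount of information concerning an unknown parameter in a sequence of observations. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 9:617--625, 1964.

\bibitem{renyi67} A.~R\'enyi. On some basic problems of statistics from the point of view of information theory. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 531--543, 1967.

\bibitem{vajda} I.~Vajda. On the statistical decision problems with finite parameter space. \emph{Kybernetika}, 3(5):451--466, 1967.

\bibitem{walker} S.~Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics}, 32(5):2028--2043, 2004.

\bibitem{dude} T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger. Universal discrete denoising: known channel. \emph{IEEE Transactions on Information Theory}, 51(1):5--28, 2005.
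\end{thebibliography}

\end{document}
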